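# Oscillating Kernels Remove the High-dimensional Variance Collapse of SVGD on Smooth Dissipative Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

With the usual kernels, Stein variational gradient descent (SVGD) loses most of the target's variance when the dimension $d$ is much larger than the number of particles $n$. This has been attributed to its deterministic reuse of the same particles. We show that the unmodified algorithm, run in exact arithmetic, avoids the collapse if its scalar kernel oscillates on a scale tied to the step size $\epsilon$. The repulsive force then acts as thermal noise, and the self-interaction supplies the drift that balances it. For smooth dissipative targets satisfying a log-Sobolev inequality, the joint law of the particles reaches squared Wasserstein error $O(1/n+\sqrt\epsilon)$ per coordinate, with a constant independent of $d$. We prove this for two explicit translation-invariant kernels. For a Fourier-feature kernel it holds as $d\to\infty$ with $n$, $\epsilon$ and the number of steps fixed. For an arbitrarily small periodic perturbation of a suitably narrow Gaussian kernel it holds for every $d\ge\log(n/\epsilon)$. In the second case it also holds for the infinite-time averages of almost every trajectory started in a large ball.

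## 1. Introduction

SVGD (Liu and Wang, 2016) approximates a distribution by particles that are attracted to regions of high density and repelled from one another. In high dimensions the attraction wins, and the particles underestimate the variance (Zhuo et al., 2018). Ba et al. (2019, 2022) quantified this for a unit Gaussian target and the Gaussian RBF kernel. Under a near-orthogonality assumption, the equilibrium variance is asymptotically $n/((e-1)d)$ when $n/d$ tends to a limit in $(0,1)$.

They identified two causes. The first is an imbalance: the driving force has variance of order $d$, and the repulsive force has variance of order $1/d$. The second is *deterministic bias*: the particles that define the update are also the particles being moved. Their experiments avoid the collapse by reducing the variance of the driving force or by resampling, both at considerable cost. This leaves open whether the collapse is inherent to deterministic SVGD with a scalar kernel and few particles.

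We show that it is not. We keep the deterministic bias and raise the variance of the repulsive force to order $d$. Only the kernel changes: no noise is injected and no particle is resampled.

- For additive periodic kernels and smooth targets, we find the limit of SVGD as $d\to\infty$ over a fixed number of steps. It is a Langevin iteration with an explicit temperature (Theorem 1).
- At temperature one, on smooth dissipative log-Sobolev targets, any fixed per-coordinate accuracy is reached in all sufficiently high dimensions. The numbers of particles and iterations do not depend on $d$ (Theorem 3).
- For a perturbed narrow Gaussian kernel, the same accuracy holds nonasymptotically, and it persists in infinite-time averages (Theorem 4). In particular, polynomially many particles and iterations make the law of each particle close to the target in unnormalized $W_2$ distance.

To our knowledge, these are the first guarantees of this kind for unmodified SVGD on a general class of non-Gaussian targets. The mechanism is deterministic chaos, in the spirit of Kong and Tao (2020). Appendix A.2 discusses earlier work.

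## 2. Connecting SVGD and Langevin Dynamics

Let $p\propto e^{-V}$ on $\mathbb R^d$. Store $n\ge2$ particles as the rows of $X\in\mathbb R^{n\times d}$, and let $\nabla V$ act on rows. With step size $\epsilon$ and $h=\epsilon/n$, SVGD is

$$X_{t+1}=X_t-\underbrace{hK(X_t)\nabla V(X_t)}_{\text{driving force}}+\underbrace{hR(X_t)}_{\text{repulsive force}},\qquad K_{il}=k(x_i,x_l),\quad R_i=\sum_{l=1}^n\nabla_1k(x_l,x_i).\tag{1}$$

Here $\nabla_1$ differentiates the first argument. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Let $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$, and let $H\subset\mathbb R^n$ be its range.

Take a real-analytic function $\kappa(u)=\sum_{m\ge1}c_m\cos(mu)$ with $c_m\ge0$ and $\sum_mc_m=1$. It defines the positive definite kernel

$$k(x,y)=\frac1d\sum_{j=1}^d\kappa\Big(\frac{x_j-y_j}{\ell}\Big).\tag{2}$$

For $\kappa=\cos$, this is a Fourier-feature kernel with $d$ orthogonal frequencies. Let $\varsigma^2$ be the mean of $(\kappa')^2$ over a period, and define $\xi:\mathbb R^n\to H$ by

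$$\xi_i(\theta)=-\frac1{\varsigma\sqrt n}\sum_{l\ne i}\kappa'(\theta_i-\theta_l).\tag{3}$$

With $\xi$ acting on columns, the repulsive force is exactly

$$hR(X)=\sqrt{2h\tau}\,\xi(X/\ell),\qquad \tau=\frac{\epsilon\varsigma^2}{2d^2\ell^2}.\tag{4}$$

Let $\nu$ be the law of $\xi(\theta)$ when the phases $\theta_i$ are independent and uniform over a period. The differences $\theta_i-\theta_l$, $i<l$, are pairwise independent modulo the period, and $\kappa'$ is odd. Hence $\nu$ has mean zero and covariance $\Pi$.

**SVGD vs. Langevin dynamics.** If the phases $X_t/\ell$ were fresh uniform variables at each step, the off-diagonal entries of $K$ would be of order $d^{-1/2}$. SVGD would then follow the chain

$$\hat X_{t+1}=\hat X_t-\omega h\nabla V(\hat X_t)+\sqrt{2h\tau}\,\Xi_t,\qquad \Xi_t\overset{\text{iid}}\sim\nu^{\otimes d},\tag{5}$$

with $\omega=1$. This is an Euler scheme for Langevin dynamics at temperature $\tau$, except that the center of mass receives no noise.

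To isolate the role of self-interaction, we also allow $K$ to be replaced by $K-(1-\omega)I$ with $\omega\in[0,1]$. This is the damping of Ba et al. (2022), and $\omega=1$ is ordinary SVGD.

The actual phases are deterministic functions of $X_0$, coupled across coordinates by $\nabla V$ and $K$. The main task is to justify (5) despite this dependence.

## 3. Removing the Variance Collapse of SVGD

Fix $L\ge1$, independent of $d$.

**Assumption A1 (smoothness).** $V\in C^2$, $\|\nabla^2V\|\le L$, and $|\nabla V(0)|\le L\sqrt d$.

**Assumption A2 (dissipativity and log-Sobolev inequality).** For all $x$, $\langle x,\nabla V(x)\rangle\ge|x|^2/L-Ld$. For all $\mu$, $\mathrm{KL}(\mu\|p)\le\frac L2\mathbb E_\mu|\nabla\log(\mu/p)|^2$.

These assumptions cover well-conditioned log-concave targets whose mode has norm $O(\sqrt d)$. They also cover many multimodal targets, such as products of a fixed Gaussian density tilted by a bounded function with bounded derivatives.

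For a random configuration, or for its law, we measure accuracy by

$$\mathrm{err}(X)=\frac1{nd}W_2^2\big(\mathrm{law}(X),p^{\otimes n}\big).$$

This controls the dimension-averaged particle variance $v(X)=|\Pi X|^2/(nd)$. Indeed, under an optimal coupling with exact independent samples $X^*$,
$$\mathbb E\big(\sqrt{v(X)}-\sqrt{v(X^*)}\big)^2\le\mathrm{err}(X).$$

**Temperature from the Repulsive Force.** At a fixed temperature, $\ell$ is of order $1/d$, while one step typically moves a coordinate by a distance of order one. Each step therefore sweeps through order $d$ periods. The high dimension is what makes the phases decorrelate.

**Theorem 1** *Fix $n\ge2$, $\epsilon,\tau>0$, $\omega\in[0,1]$, $\kappa$, and an iteration number $t$. Use the kernel (2), with $\ell$ determined by (4). Start both SVGD and (5) from independent $\mathcal N(0,I_d)$ particles. Then, uniformly over targets satisfying A1,*
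$$\frac1dW_2^2\big(\mathrm{law}(X_t),\mathrm{law}(\hat X_t)\big)\longrightarrow0\qquad\text{as }d\to\infty.$$

**Corollary 2** *In this setting, let $p=\mathcal N(0,I_d)$. Then $v(X_t)\to v_t$ in probability, where $v_0=1-1/n$ and*
$$v_{t+1}=(1-\omega h)^2v_t+2h\tau(1-1/n).$$

For $\omega=\tau=1$ and $h<2$, the recursion converges to $(1-1/n)/(1-h/2)$. Up to the Euler factor, this is the expected particle variance of exact independent samples, even for $n=2$. For $\omega=0$ the variance grows linearly in $t$. Thus self-interaction provides the entire restoring force.

**Accuracy on General Targets.** One bandwidth rule works for every target satisfying the assumptions.

**Theorem 3** *There are $c,C>0$, depending only on $L$ and $\kappa$, with the following property. Fix $n\ge2$, $\epsilon\le c$ and $t$. Run (1) from independent $\mathcal N(0,I_d)$ particles, with the kernel (2) and $\ell=\varsigma\sqrt{\epsilon/2}/d$. Then*
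$$\limsup_{d\to\infty}\ \sup_{p\text{ satisfying A1, A2}}\mathrm{err}(X_t)\le C\Big(e^{-c\epsilon t/n}+\frac1n+\sqrt\epsilon\Big).$$

For the cosine kernel the rule is $\ell=\sqrt\epsilon/(2d)$. In all sufficiently high dimensions, error $\delta$ is reached with $O(1/\delta)$ particles and $O(\delta^{-3}\log(1/\delta))$ iterations.

**Accuracy in Finite Dimension and Infinite Time.** Theorem 3 does not exclude a later collapse, and the kernel (2) is not characteristic. A second kernel addresses both points. Write $\{u\}$ for the fractional part of $u$, and let
$$b(u)=1-6\{u\}(1-\{u\})=\frac6{\pi^2}\sum_{m\ge1}\frac{\cos(2\pi mu)}{m^2}$$
be the periodic Sobolev kernel, with $b'=0$ at the integers. For $a>0$, set

$$k(x,y)=e^{-|x-y|^2/(2\sigma^2)}+\frac ad\sum_{j=1}^db\Big(\frac{x_j-y_j}\ell\Big),\qquad \sigma^2=\frac{e^{-22}hd}{n\log(1/h)},\quad\ell=\frac{a\sqrt{6\epsilon}}d.\tag{6}$$

This kernel is bounded, translation-invariant and integrally strictly positive definite. It does not depend on the target, and it is uniformly within $a$ of a Gaussian RBF kernel.

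**Theorem 4** *There are $c,C>0$, depending only on $L$, with the following property. Suppose that $p$ satisfies A1 and A2, and that*
$$n\ge2,\qquad\epsilon\le c,\qquad d\ge\log(1/h),\qquad0<a\le(h/d)^C.$$
*Run (1) with the kernel (6).*

*(a) If the initial particles are independent and uniform on $[-1,1]^d$, then*
$$\mathrm{err}(X_t)\le C\Big(\frac1n+\sqrt\epsilon\Big)\qquad\text{whenever }\ Ch^{-1}\log(1/h)\le t\le a^{-1/2}.$$

*(b) For Lebesgue-almost every initial configuration with $\max_i|x_i|\le\sqrt d/h^2$,*
$$\limsup_{T\to\infty}\ \mathrm{err}\Big(\frac1T\sum_{t=1}^T\delta_{X_t}\Big)\le C\Big(\frac1n+\sqrt\epsilon\Big).$$

Part (b) concerns a single deterministic trajectory with a fixed kernel and step size.

In part (a) the particles are exchangeable, so the law of each is within squared $W_2$ distance $Cd(1/n+\sqrt\epsilon)$ of $p$. For $\delta\le1$, take $n\asymp d/\delta^2$ and $\epsilon\asymp\delta^4/d^2$. Provided $d\ge\log(n/\epsilon)$, this gives $W_2$ error $\delta$ after $\tilde O(d^3/\delta^6)$ iterations.

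**A Large Repulsive Force Is Needed.** For uniform phases, both of our kernels have $\mathbb E|\nabla_1k|^2$ of order $d/\epsilon$. For fixed $n$, this order in $d$ is necessary as long as the kernel matrices stay well conditioned.

**Proposition 5** *Assume A1, $\inf V>-\infty$ and $\epsilon\le1/(2L)$. Run (1) with any scalar positive definite kernel satisfying $k(x,x)\le1$. If $K(X_t)\succeq\lambda I$ for some $\lambda>0$ and all $t$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}|\nabla V(X_t)|^2\le\frac8{\lambda^2}\limsup_{T\to\infty}\frac1T\sum_{t<T}|R(X_t)|^2.$$

Under A1 and A2, exact samples have $\mathbb E|\nabla V(X)|^2\asymp nd$. Sustaining this value requires $\sup|\nabla_1k|^2\gtrsim\lambda^2d/n^2$.

**Scope.** The particles keep moving, and our results concern their laws and time averages. We assume exact arithmetic, since the apparent noise is extracted from successive digits of the initial condition. The Gaussian part of (6) is narrow enough to act essentially through its diagonal. The constants are not optimized, and we do not claim an advantage over running Langevin dynamics directly.

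## Appendix A. Additional Information

### A.1. Background

Throughout the proofs, write
$$W(X)=W_2(\mathrm{law}(X),p^{\otimes n}),\qquad\mathcal E=\sqrt{nd\,(1/n+\sqrt\epsilon)},\qquad\|X\|_2=(\mathbb E|X|^2)^{1/2}.$$

**Moments of the target.** Under A1 and A2, integration by parts gives $\mathbb E_p\langle x,\nabla V\rangle=d$ and $\mathbb E_p|\nabla V|^2=\mathbb E_p\Delta V$. Hence $\mathbb E_p|x|^2\le2L^2d$ and $d/(2L^2)\le\mathbb E_p|\nabla V|^2\le Ld$.

**Langevin diffusion.** Let $dZ_s=-\nabla V(Z_s)\,ds+\sqrt2\,dB_s$ on $\mathbb R^{n\times d}$. The Hessian bound gives
$$\mathrm{KL}(\mathrm{law}(Z_1)\|p^{\otimes n})\le C(L)W(Z_0)^2$$
(Bobkov et al., 2001). The log-Sobolev inequality tensorizes, so this divergence then decays at rate $e^{-2s/L}$. It also implies $W^2\le2L\,\mathrm{KL}$ (Otto and Villani, 2000). Consequently there is $s_*=s_*(L)\ge1$ such that

$$W(Z_s)\le\tfrac14W(Z_0)\qquad(s\ge s_*).\tag{7}$$

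For every $s$, synchronous coupling gives $W(Z_s)\le e^{Ls}W(Z_0)$.

**Central limit theorem** (Bonis, 2020, Theorem 1). If $\eta_1,\dots,\eta_q$ are i.i.d. in $\mathbb R^r$, with mean zero and identity covariance, then

$$W_2^2\Big(\mathrm{law}\Big(q^{-1/2}\sum_i\eta_i\Big),\mathcal N(0,I_r)\Big)\le\frac{C\sqrt r}q\,\Big|\mathbb E\big[\eta_1\eta_1^\top|\eta_1|^2\big]\Big|,\tag{8}$$

where $C$ is universal.

### A.2. Related Works

**Guarantees for SVGD.** Shi and Mackey (2023) gave a finite-particle rate in kernel Stein discrepancy. Banerjee et al. (2025) improved it to order $n^{-1/2}$. Their Wasserstein bounds concern empirical measures and have exponents that deteriorate with $d$. Our bounds concern joint laws and long-time averages, for which this deterioration is avoidable. Balasubramanian et al. (2026) study uniform-in-time propagation of chaos, and Liu and Wang (2018) study fixed points for linear and random-feature kernels. These analyses treat continuous time, fixed points, or steps that are small relative to the kernel's smoothness. For our kernels, $\epsilon$ times the curvature of the kernel is at least of order $d$.

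**Modified algorithms.** Other approaches use graphical structure (Zhuo et al., 2018), slicing (Gong et al., 2021), different kernels for the two forces (MacDonald et al., 2025), or regularized preconditioning (He et al., 2026). Resampling is used by Ba et al. (2019) and Das and Nagaraj (2023). Noise is injected by Gallego and Ríos Insua (2018) and Banerjee and Kim (2026). Each of these changes the update (1).

**Noise from deterministic dynamics.** It is classical that chaotic maps can generate diffusions (Beck, 1990; Gottwald and Melbourne, 2013). The closest precedent is Kong and Tao (2020). They showed that gradient descent on an objective with fine oscillations can behave like a noisy iteration with Gibbs-like statistics, and we owe that idea to them. Here the noise must arise from the pair forces of a positive definite kernel, which also weights the gradients, and the error must be controlled uniformly in the dimension. The volume estimate in Appendix C is in the tradition of Bowen and Ruelle (1975) and Young (1990).

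## Appendix B. Proof of Technical Results

### B.1. Convergence of the Comparison Chain

The next lemma applies to the law $\nu$ defined by (3) for either $\kappa$ or $b$. Its constants depend only on $L$ and that function. Put $m=\lceil s_*/h\rceil$.

**Lemma 6** *Assume A1, A2, $\omega=\tau=1$ and $\epsilon\le c$. If $\hat X_0$ is square integrable and independent of the noise, then*
$$W(\hat X_m)\le\tfrac12W(\hat X_0)+C\mathcal E,\qquad \max_{t\le m}W(\hat X_t)\le C\big(W(\hat X_0)+\mathcal E\big).$$

**Proof.** Given $\theta_i$, the variable $\xi_i$ is a normalized sum of bounded, independent, centered variables. Thus $\mathbb E\xi_i^4\le C$ and $\mathbb E|\xi|^4\le Cn^2$. Permutation symmetry gives
$$\mathbb E[\xi\xi^\top|\xi|^2]=\frac{\mathbb E|\xi|^4}{n-1}\Pi.$$
By (8), applied in $H$, a sum of $q$ independent copies of $\xi$ can be coupled with $\mathcal N(0,q\Pi)$ with mean squared error at most $Cn^2$.

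Use this coupling independently in every column and every block of $q=\lceil n/\sqrt\epsilon\rceil$ steps. Complete the Gaussian block sums to a Brownian motion $B$, independent of $\hat X_0$, by adding independent bridges and an independent component $(I-\Pi)B$. The block errors are independent and centered. Therefore, for $t\le m$,
$$\Big\|\sqrt{2h}\sum_{r<t}\Xi_r-\sqrt2B_{th}\Big\|_2^2\le C\Big(\frac{hm}qn^2d+hq\,nd+hm\,d\Big)\le C\mathcal E^2.$$
The three terms come from the complete blocks, the incomplete block and the center of mass.

Let $Z$ be the Langevin diffusion driven by $B$, with $Z_0=\hat X_0$. For $s\le mh$ we have $\|\nabla V(Z_s)\|_2\le C(W(\hat X_0)+\sqrt{nd})$. Since $h\le1/n$, it follows that
$$\|Z_s-Z_{h\lfloor s/h\rfloor}\|_2\le C\big(hW(\hat X_0)+\mathcal E\big).$$
Subtracting the integral equation for $Z$ from the summed recursion (5) gives
$$\|\hat X_t-Z_{th}\|_2\le hL\sum_{r<t}\|\hat X_r-Z_{rh}\|_2+C\big(hW(\hat X_0)+\mathcal E\big).$$
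By Gronwall's inequality, the left side is at most $C(hW(\hat X_0)+\mathcal E)$. Take $c$ small enough that $Ch\le1/4$. The claims now follow from (7) and $W(Z_s)\le e^{Ls}W(Z_0)$. ∎

### B.2. A Stein Equation on the Torus

Let $\mathbb T=H/(2\pi\Pi\mathbb Z^n)$, with its flat metric. The function $\xi$ is well defined on $\mathbb T$ and pushes the uniform law forward to $\nu$. Let $\mathcal U$ be the uniform law on $\mathbb T^d$.

**Lemma 7** *Let $\phi(y,\theta)$ be $C^1$ and $1$-Lipschitz, where $\theta\in\mathbb T^d$ and $y$ lies in a product of Euclidean spaces and flat tori. Put $\bar\phi(y)=\int\phi(y,\cdot)\,d\mathcal U$. There is a $C^1$ field $\psi(y,\theta)\in H^d$ such that*
$$\operatorname{div}_\theta\psi=\phi-\bar\phi,\qquad\sum_\alpha\big(\psi_\alpha^2+|\nabla\psi_\alpha|^2\big)\le C_n.$$
*Here $\alpha$ runs over an orthonormal basis of $H^d$, $\nabla$ differentiates in all variables, and $C_n$ depends only on $n$.*

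**Proof.** Let $f_s$ be the density of $\mathcal N(0,2s\Pi)$ projected to $\mathbb T$, and let $I(s)=\int|\nabla\log f_s|^2f_s$. Comparison with the Gaussian gives $I(s)\le n/(2s)$. The Fourier series of $f_s$ shows that $I(s)$ decays exponentially as $s\to\infty$.

Let $P_s$ be convolution in $\theta$ with $f_s^{\otimes d}$. The score of this product density is centered and has covariance at most $I(s)$ times the identity. By Bessel's inequality, for any bounded scalar or vector-valued $F$ and any $F_0$ independent of the integration variable,
$$\sum_\alpha|\partial_\alpha P_sF|^2\le I(s)\,P_s|F-F_0|^2.$$
Take first $F=\phi$, with $F_0$ its mean under the convolution. The Gaussian Poincaré inequality gives $|\nabla_\theta P_s\phi|^2\le2sI(s)$. Taking $F=\nabla\phi$ and $F_0=0$ gives $\sum_\alpha|\nabla\partial_\alpha P_s\phi|^2\le I(s)$.

The function $(1+\sqrt s)\sqrt{I(s)}$ is integrable. Hence $\psi=-\int_0^\infty\nabla_\theta P_s\phi\,ds$ is $C^1$ and satisfies the bound. Its divergence is $-\int_0^\infty\partial_sP_s\phi\,ds=\phi-\bar\phi$. ∎

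### B.3. Proof of Theorem 1

Let $\Theta_s=\Pi X_s/\ell\in\mathbb T^d$, with columns $\Theta_s^j$, and put $Y_t=(X_0,\Theta_0,\dots,\Theta_{t-1})$. We prove by induction on $t$ that

$$W_1\big(\mathrm{law}(Y_t),\mathrm{law}(X_0)\otimes\mathcal U^{\otimes t}\big)=o(\sqrt d).\tag{9}$$

The case $t=0$ is trivial. For the induction step, we perturb $X_0$ in a direction that moves one column of $\Theta_t$ and almost nothing else.

Set $\varrho=1+|X_0|/\sqrt d$. In this proof, $O(r)$ denotes a quantity of norm at most $C\varrho^Cr$. The constant may depend on the fixed parameters and on the cutoff $\chi$ below. It does not depend on $d$, the column index, or the target. All moments of $\varrho$ are bounded uniformly in $d$.

**Derivatives of the iteration.** Since $\|K\|\le n$ and $\xi$ is bounded, $X_s$ and $\nabla V(X_s)$ are $O(\sqrt d)$ for $s\le t$.

Put $J(\theta)=\sqrt{2h\tau}\,D\xi(\theta):H\to H$. The derivative of one step at $X_s$ is $\ell^{-1}\mathbf J_s+E_s$. Here $\mathbf J_s$ acts on column $j$ by $J(\Theta_s^j)\Pi$, and
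$$E_sU=U-h\big(K-(1-\omega)I\big)\nabla^2V(X_s)[U]-h\,DK[U]\,\nabla V(X_s).$$
Because $d\ell$ is constant, $\|DK[U]\|\le C\sum_{i,j}|U_{ij}|$.

Let $\iota_jw$ be the matrix with column $j$ equal to $w\in H$ and all other columns zero. The preceding bound gives
$$\|E_s\|=O(d),\qquad E_s\iota_jw=O(\sqrt d\,|w|).$$
Recall that $\ell\asymp1/d$. Induction on $s$ now yields, for derivatives with respect to $X_0$,

$$\|DX_s\|=O(\ell^{-s}),\qquad DX_s[\iota_jw]=\ell^{-s}\Big(\iota_jJ(\Theta^j_{s-1})\cdots J(\Theta_0^j)w+O(d^{-1/2}|w|)\Big).\tag{10}$$

**Moving one phase.** The function $\det J$ is analytic. It is nonzero at $0$, because $J(0)$ is a positive multiple of $-\kappa''(0)I_H$ and $\kappa''(0)<0$. Its zero set therefore has measure zero.

Given $\delta>0$, choose a smooth $\chi:\mathbb T\to[0,1]$, supported in $\{\det J\ne0\}$, whose mean is at least $1-\delta$. Then $Q=\chi J^{-1}$ is smooth on $\mathbb T$. For $\alpha=(j,w)$, with $w$ in an orthonormal basis of $H$, define
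$$v_\alpha(X_0)=\ell^{t+1}\iota_jQ(\Theta_0^j)\cdots Q(\Theta_{t-1}^j)w,\qquad\chi_j=\prod_{s<t}\chi(\Theta_s^j).$$
By (10),
$$D\Theta_t[v_\alpha]=\chi_j\iota_jw+O(d^{-1/2}),\qquad DY_t[v_\alpha]=O(d^{-1}),\qquad\|Dv_\alpha\|=O(d^{-1}).$$
The field $v_\alpha$ takes values in a fixed subspace of dimension less than $n$. Hence $\operatorname{div}v_\alpha=O(d^{-1})$. Also $\langle X_0,v_\alpha\rangle=O(d^{-1/2})$.

**Integration by parts.** Let $\phi$ and $\psi$ be as in Lemma 7, evaluated at $(Y_t,\Theta_t)$. Gaussian integration by parts in $X_0$ gives
$$\mathbb E\,D\psi_\alpha[v_\alpha]=\mathbb E\big[\psi_\alpha(\langle X_0,v_\alpha\rangle-\operatorname{div}v_\alpha)\big].$$
By the chain rule and the preceding estimates,
$$\big|\mathbb E[\chi_j\partial_\alpha\psi_\alpha]\big|\le Cd^{-1/2}\,\mathbb E\big[\varrho^C(|\psi_\alpha|+|\nabla\psi_\alpha|)\big].$$
There are $(n-1)d$ indices $\alpha$. By Cauchy–Schwarz and Lemma 7, the sum of these bounds is at most a constant $C_\chi$. Applying Cauchy–Schwarz also to the terms $(1-\chi_j)\partial_\alpha\psi_\alpha$, we obtain
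$$\big|\mathbb E\phi(Y_t,\Theta_t)-\mathbb E\bar\phi(Y_t)\big|\le C_\chi+C_n\Big(\sum_{s<t}\sum_j\mathbb E[1-\chi(\Theta_s^j)]\Big)^{1/2}.$$

The function $\sum_j\chi(\theta^j)$ is $C_\chi\sqrt d$-Lipschitz. By the induction hypothesis, the double sum is at most $t\delta d+o(d)$. Take the supremum over $\phi$, divide by $\sqrt d$, and let first $d\to\infty$ and then $\delta\to0$. Kantorovich duality gives
$$W_1\big(\mathrm{law}(Y_{t+1}),\mathrm{law}(Y_t)\otimes\mathcal U\big)=o(\sqrt d).$$
The triangle inequality completes the induction.

**From phases to particles.** By (9), we can couple $Y_t$ with independent variables $\hat X_0,\hat\Theta_0,\dots,\hat\Theta_{t-1}$ at expected distance $o(\sqrt d)$, where $\hat X_0$ is standard Gaussian and $\hat\Theta_s\sim\mathcal U$. Drive (5) by $\Xi_s=\xi(\hat\Theta_s)$.

The matrix $K$ is a $Cd^{-1/2}$-Lipschitz function of the phases. For uniform phases, its off-diagonal entries have mean zero and variance at most $1/d$. Hence $\|K(X_s)-I\|\to0$ in probability for $s<t$. Moreover,
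$$|X_{s+1}-\hat X_{s+1}|\le(1+hL)|X_s-\hat X_s|+C\operatorname{dist}(\Theta_s,\hat\Theta_s)+O(\sqrt d)\,\|K(X_s)-I\|.$$
Thus $|X_t-\hat X_t|/\sqrt d\to0$ in probability. Its fourth moment is bounded, so it also tends to zero in $L^2$. Every estimate is uniform under A1. ∎

### B.4. Proofs of Corollary 2, Theorem 3 and Proposition 5

**Corollary 2.** For the unit Gaussian target, the columns of $\hat X_t$ are i.i.d. Their centered second moments satisfy the stated recursion, because $\nu$ has covariance $\Pi$. Apply the law of large numbers and Theorem 1. ∎

**Theorem 3.** Here $\tau=1$. Iterating Lemma 6 gives
$$W(\hat X_t)\le C\big(2^{-t/m}W(\hat X_0)+\mathcal E\big),$$
and $W(\hat X_0)^2\le Cnd$. Apply Theorem 1 and the triangle inequality. ∎

**Proposition 5.** Write $g=\nabla V(X_t)$, and let $\mathcal V_t$ be the sum of $V$ over the particles at time $t$. Smoothness gives
$$\mathcal V_{t+1}-\mathcal V_t\le-h\langle g,Kg\rangle+h\langle g,R\rangle+Lh^2\big(|Kg|^2+|R|^2\big).$$
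We have $|Kg|^2\le n\langle g,Kg\rangle$, $Lhn\le1/2$ and $\lambda\le1$. Together with $\langle g,R\rangle\le\lambda|g|^2/4+|R|^2/\lambda$, these give
$$\mathcal V_{t+1}-\mathcal V_t\le-\frac{h\lambda}4|g|^2+\frac{2h}\lambda|R|^2.$$
Sum over $t$ and use $\inf V>-\infty$. ∎

## Appendix C. Proof of Theorem 4

Constants in this appendix depend only on $L$. Let $k_0$ be the Gaussian part of (6). The hypotheses give $n\le1/h$ and $e^{-22}h^2\le\sigma^2\le d$.

Off the integers, $b'(u)=12(\{u\}-\tfrac12)$, so $\varsigma^2=12$. Definition (3) becomes
$$\xi_i(\theta)=-\sqrt{12/n}\,\sum_{l\ne i}\big(\{\theta_i-\theta_l\}-\tfrac12\big),\qquad|\xi_i|\le\sqrt{3n},$$
where a term with $\theta_i-\theta_l\in\mathbb Z$ is read as zero. By the choice of $\ell$, SVGD is exactly

$$X_{t+1}=\Phi(X_t)+\sqrt{2h}\,\xi(X_t/\ell),\qquad\Phi(X)=X-h\nabla V(X)+e(X),\tag{11}$$

where
$$e_i(X)=h\sum_{l\ne i}k_0(x_i,x_l)\Big(\frac{x_i-x_l}{\sigma^2}-\nabla V(x_l)\Big)-h\sum_l(k-k_0)(x_i,x_l)\nabla V(x_l).$$

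### C.1. Confining the Particles

Put $h_i=h\sum_lk_0(x_i,x_l)\in[h,\epsilon]$ and $M=\max_i|x_i|$. We have $k_0(x,y)|x-y|\le\sigma$ and $|k-k_0|\le a$. Therefore the updated particle $i$ differs from $x_i-h_i\nabla V(x_i)$ by at most
$$\epsilon L\sigma+\epsilon/\sigma+\epsilon aL(M+\sqrt d)+\sqrt{6\epsilon d}.$$
For $\epsilon\le1/(2L^3)$, A1 and A2 give
$$|x_i-h_i\nabla V(x_i)|^2\le(1-h_i/L)|x_i|^2+3h_iLd.$$
For small $\epsilon$ and $a\le h$, the new maximum norm is thus at most $(1-h/(4L))M+C\sqrt d/h$. It follows that, for a suitable $C_1\ge1$, the convex set
$$\mathcal K=\{X:\max_i|x_i|\le C_1\sqrt d/h^2\}$$
is forward invariant.

On $\mathcal K$ we have $|e_i|\le C\sqrt d\,h^{-3}\big(a+\sum_{l\ne i}k_0(x_i,x_l)\big)$. Hence any random $X\in\mathcal K$ satisfies

$$W(X)^2\le Cnd\,h^{-4},\qquad\|e(X)\|_2^2\le Cd\,h^{-9}\Big(a+\max_{i\ne l}\mathbb Ek_0(x_i,x_l)\Big).\tag{12}$$

The periodic part of the kernel is $\sqrt{6d/\epsilon}$-Lipschitz in each argument, whatever the value of $a$. So $\Phi$ is $G$-Lipschitz on $\mathcal K$, where $1\le G\le(d/h)^C$ can be chosen independently of $a$. Set
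$$N=(n-1)d,\qquad\Lambda=\frac{2d}a,\qquad\Delta=\ell\sqrt{nd},\qquad\beta=\frac{6Gn\sqrt{nd}}\Lambda.$$
If the exponent in the hypothesis $a\le(h/d)^C$ is large enough, then

$$\Lambda\ge4G,\qquad\max\big\{2N\beta,\ nd\Delta,\ 3G\Delta+\beta\sqrt{6\epsilon nd}\big\}\le a^{3/4},\qquad a^{1/8}\le h^{13}.\tag{13}$$

### C.2. Comparing the Repulsive Force with Independent Noise

For $A\subset\mathbb R^{n\times d}$, let $A^\Delta$ denote its closed $\Delta$-neighborhood.

**Lemma 8** *Let $X_0$ be uniform on a Borel set $A\subset\mathcal K$ of positive volume, and put $D_0=\log(\operatorname{vol}A^\Delta/\operatorname{vol}A)$. On an enlarged probability space there exist a filtration $(\mathcal G_t)$, $\mathcal G_t$-measurable variables $\bar X_t\in\mathcal K$, and $\mathcal G_{t+1}$-measurable variables $\zeta_t\in\operatorname{supp}\nu^{\otimes d}$ with the following properties.*

*(i) Almost surely, each of $|\bar X_t-X_t|$, $|\Phi(\bar X_t)-\Phi(X_t)|$ and $\sqrt{2h}\,|\zeta_t-\xi(X_t/\ell)|$ is at most $a^{3/4}$.*

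*(ii) The numbers $u_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta_t\mid\mathcal G_t)\,\|\,\nu^{\otimes d}\big)$ satisfy*
$$\sum_{t<T}u_t\le D_0+a^{3/4}T\qquad\text{for every }T.$$

**Proof.** *Tiles and cells.* The hyperplanes $X_{ij}-X_{nj}\in\ell\mathbb Z$, $i<n$, divide $H^d$ into translates of a parallelepiped, which we call tiles. Each tile has diameter at most $\Delta$. Let $V_0$ be their common $N$-dimensional volume.

The remaining hyperplanes $X_{ij}-X_{lj}\in\ell\mathbb Z$ divide each tile into finitely many convex cells. Label a cell by the list $w$ of the cyclic orders of the phases in its $d$ columns.

On a cell, the map $X\mapsto\sqrt{2h}\,\xi(X/\ell)$ is affine, with linear part
$$-\frac{\sqrt{2h}\sqrt{12n}}{\ell}\,I=-\Lambda I.$$
Its image is a convex set $S_w$ that depends only on the label, and $\sum_w\operatorname{vol}S_w=\Lambda^NV_0$. For a uniform point of a tile, the pair consisting of its label and its image is uniform on the disjoint union $\bigsqcup_wS_w$. That image, divided by $\sqrt{2h}$, has law $\nu^{\otimes d}$.

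Every cell contains a point whose phases are equally spaced in each column. There $\xi=0$, and the ball of radius $\ell/(2n)$ around the point lies in the cell. Thus $S_w$ contains the centered ball of radius $\Lambda\ell/(2n)$. By convexity and the definition of $\beta$,

$$\text{the }3G\Delta\text{-neighborhood of }S_w\text{ in }H^d\text{ lies in }(1+\beta)S_w.\tag{14}$$

*Expansion.* Consider two trajectories with the same initial center of mass, whose projections to $H^d$ lie in the same cells at times $0,\dots,t-1$. Let $y_s$ and $z_s$ be the norms of the $\Pi$ and $I-\Pi$ components of their difference. If $s<t$ and $z_s\le y_s$, then (11) gives
$$y_{s+1}\ge(\Lambda-2G)y_s\ge2Gy_s\ge z_{s+1}.$$
Since $z_0=0$, induction gives

$$z_t\le y_t,\qquad y_0\le(\Lambda-2G)^{-t}y_t.\tag{15}$$

So, for a fixed initial center of mass and a fixed sequence of cells, $\Pi X_0$ is a Lipschitz function of $\Pi X_t$. Lipschitz maps of $H^d$ preserve null sets. Hence almost no trajectory ever meets a cell boundary, and we discard those that do.

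Let $T_s$ be the tile containing $\Pi X_s$, and let $w_s$ be the label of its cell. Define the history
$$\mathcal H_t=\big((I-\Pi)X_0,\ T_0,w_0,T_1,\dots,w_{t-1},T_t\big).$$
By (15), two trajectories with the same history are within $2\Delta$ of each other at time $t$. Also, the set of values of $\Pi X_0$ that produce a given history has volume at most $(\Lambda-2G)^{-Nt}V_0$.

*Construction.* Put $\bar X_t=\mathbb E[X_t\mid\mathcal H_t]$. This point lies in $\mathcal K$ and is within $2\Delta$ of $X_t$. Using independent auxiliary randomness, choose $U_{t+1}$ uniformly in $T_{t+1}$, and define
$$\zeta_t=\frac{U_{t+1}-\Pi\Phi(\bar X_t)}{(1+\beta)\sqrt{2h}}.$$
By (11), the numerator is within $\Delta+2G\Delta\le3G\Delta$ of $\sqrt{2h}\,\xi(X_t/\ell)\in S_{w_t}$. Hence (14) gives $\sqrt{2h}\,\zeta_t\in S_{w_t}$. Since $\sqrt{2h}\,|\xi|\le\sqrt{6\epsilon nd}$, claim (i) follows from (13).

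*Relative entropy.* Let $\mathcal G_t$ be generated by $\mathcal H_0$ and $(w_s,\zeta_s)_{s<t}$. These variables determine $\mathcal H_t$ recursively, because $\mathcal H_s$ and $\zeta_s$ determine $U_{s+1}$ and therefore $T_{s+1}$.

Condition on $\mathcal H_0$. Then $\Pi X_0$ is uniform on a subset occupying some fraction $f$ of $T_0$. Each history of length $T$ has conditional probability at most $f^{-1}(\Lambda-2G)^{-NT}$. Given the history, the numerators of $\zeta_0,\dots,\zeta_{T-1}$ are uniform on a set of volume $V_0^T$.

Each value of $(w_t,\zeta_t)_{t<T}$ comes from only one history. Consequently, the density of $(w_t,\sqrt{2h}\,\zeta_t)_{t<T}$ relative to the uniform law on $(\bigsqcup_wS_w)^T$ is at most
$$\frac1f\Big(\frac{(1+\beta)\Lambda}{\Lambda-2G}\Big)^{NT}\le\frac1f\,e^{N(\beta+4G/\Lambda)T}\le\frac1f\,e^{2N\beta T}.$$

Summing over tiles and integrating over the initial center of mass gives $\mathbb E[1/f]\le\operatorname{vol}A^\Delta/\operatorname{vol}A$. By Jensen's inequality and (13), the expected relative entropy is at most $D_0+a^{3/4}T$. Apply the chain rule, and discard the current label in each term. This proves (ii). ∎

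### C.3. Contraction over a Window

Keep the setting of Lemma 8.

**The Gaussian interactions are small.** Let $\xi\sim\nu$ and $i\ne l$. With all phases but $\theta_i$ fixed, $\xi_i-\xi_l$ is affine with slope $-\sqrt{12n}$ on each of $n-1$ arcs. Its density is therefore at most $\sqrt{n/12}$.

Among densities with this bound, the integral of a Gaussian function is largest for the uniform density centered at its peak. With $r=h/(n\sigma^2)$, this gives
$$\sup_{y\in\mathbb R}\mathbb E\exp\Big(-\frac{(y+\sqrt{2h}(\xi_i-\xi_l))^2}{2\sigma^2}\Big)\le\int_0^1e^{-3ru^2}du\le(1+r)^{-1/2}.$$
For the last inequality, square the integral and replace the unit square by a quarter disc of equal area. The result is $(1-e^{-z})/z\le(1+z/2)^{-1}$, with $z=12r/\pi$.

The $d$ columns of the independent noise give the factor $(1+r)^{-d/2}$. Here $r=e^{22}\log(1/h)/d$ and $\log(1/h)\le d$. By concavity, $\log(1+r)\ge22\log(1/h)/d$, so $(1+r)^{-d/2}\le h^{11}$.

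For $s\ge1$, Lemma 8(i) shows that $X_s$ is within $2a^{3/4}$ of $\Phi(\bar X_{s-1})+\sqrt{2h}\,\zeta_{s-1}$. Apply Pinsker's inequality conditionally on $\mathcal G_{s-1}$, and use that $k_0$ is $1/\sigma$-Lipschitz in each argument. At time $s$ this yields
$$\mathbb Ek_0(x_i,x_l)\le h^{11}+\sqrt{u_{s-1}}+\sqrt a.$$
By (12),

$$\|e(X_s)\|_2^2\le Ch^2d+Cd\,h^{-9}\big(\sqrt{u_{s-1}}+\sqrt a\big).\tag{16}$$

**One window.** Let $m$ be as in Lemma 6. For $t\ge1$, put
$$\gamma_t=\Big(\sum_{s=t-1}^{t+m-1}u_s\Big)^{1/2}.$$
Let $\Psi(x;z_0,\dots,z_{m-1})$ be the result of $m$ steps of (5), with $\omega=\tau=1$, started at $x$ and driven by the noise values $z_s$.

We have $(1+hL)^m\le C$ and $m\le C/h$. Thus (11), (16) and Lemma 8(i) give
$$\big\|X_{t+m}-\Psi(\bar X_t;\zeta_t,\dots,\zeta_{t+m-1})\big\|_2\le C\sqrt d+C\sqrt{nd}\,h^{-6}(\gamma_t+\sqrt a)^{1/2}.$$

By the chain rule and Pinsker's inequality, the law of $(\bar X_t,\zeta_t,\dots,\zeta_{t+m-1})$ is within total variation $\gamma_t$ of $\mathrm{law}(\bar X_t)\otimes(\nu^{\otimes d})^{\otimes m}$. Under both laws, $|\Psi|\le C\sqrt{nd}\,h^{-2}$. Replacing the $\zeta_s$ by independent noise therefore changes the law of $\Psi$ by at most $C\sqrt{nd}\,h^{-2}\sqrt{\gamma_t}$ in $W_2$.

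Lemma 6 applies after this replacement, and $W(\bar X_t)\le W(X_t)+a^{3/4}$. Combining the bounds and using $(x/2+y)^2\le x^2/2+2y^2$, we obtain

$$\mathrm{err}(X_{t+m})\le\tfrac12\mathrm{err}(X_t)+C\Big(\frac1n+\sqrt\epsilon\Big)+Ch^{-12}(\gamma_t+\sqrt a).\tag{17}$$

### C.4. Completing the Proof

**Part (a).** For $A=[-1,1]^{n\times d}$, we have $D_0\le nd\log(1+\Delta)\le a^{3/4}$. If $t+m\le a^{-1/2}$, Lemma 8(ii) gives $\gamma_t\le2a^{1/8}$. By (13), the last term of (17) is then at most $Ch\le C/n$.

By (12), the error is always at most $Ch^{-4}$. Iterating (17) over $C\log(1/h)$ windows proves (a).

**Part (b).** First let $A_T\subset\mathcal K$ be any Borel sets with $\operatorname{vol}A_T\ge T^{-2}$, along a sequence $T\to\infty$. Take $X_0$ uniform on $A_T$, so that $D_0=O(\log T)$. Cauchy–Schwarz and Lemma 8(ii) give
$$\frac1T\sum_{t=1}^T\gamma_t\le\Big(\frac{m+1}T\big(D_0+a^{3/4}(T+m)\big)\Big)^{1/2}\le a^{1/8}+o(1).$$
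Average (17) over $t$, using (12) for the boundary terms. For some $C_2=C_2(L)$,

$$\frac1T\sum_{t=1}^T\mathrm{err}(X_t)\le\delta_*+o(1),\qquad\delta_*=C_2\Big(\frac1n+\sqrt\epsilon\Big).\tag{18}$$

It remains to pass to individual trajectories. Put $\mu_T(X_0)=T^{-1}\sum_{t=1}^T\delta_{X_t}$. These measures lie in the compact metric space $(\mathcal P(\mathcal K),W_2)$. Let $\mathcal B$ be a closed ball in this space on which $\mathrm{err}>\delta_*$. By compactness, $\min_{\mathcal B}\mathrm{err}>\delta_*$. Define
$$A_T=\{X_0\in\mathcal K:\mu_T(X_0)\in\mathcal B\}.$$

Suppose that $\operatorname{vol}A_T\ge T^{-2}$ for infinitely many $T$, and take $X_0$ uniform on $A_T$. Since $W_2^2$ is convex under mixtures, $\mathbb E\mu_T\in\mathcal B$. The same convexity and (18) give $\mathrm{err}(\mathbb E\mu_T)\le\delta_*+o(1)$, a contradiction.

Hence $\operatorname{vol}A_T<T^{-2}$ for all large $T$. By the Borel–Cantelli lemma, for almost every $X_0\in\mathcal K$, the sequence $\mu_T(X_0)$ visits $\mathcal B$ only finitely often.

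The open set $\{\mathrm{err}>\delta_*\}$ is covered by the interiors of countably many such balls. So, for almost every $X_0\in\mathcal K$, every limit point of $\mu_T(X_0)$ has error at most $\delta_*$. Compactness gives (b). ∎
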